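# A short proof of Sebő's estimates for two random search problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown, uniformly distributed $k$-element subset of an $n$-element set is to be found by tests chosen in advance. A test reports either how many unknown elements it contains, or only whether it contains any. For fixed $k$ and any fixed error probability $0<\varepsilon<1$, Sebő estimated the number of tests needed as $n\to\infty$. We give a short, self-contained proof of both his theorems, with the same constants and with remainders bounded in $n$. The main step, the lower estimate for counting tests, comes from one extremal choice of a product set and one application of Jensen's inequality.

## 1. Introduction

Let $H_n=\{1,\dots,n\}$ and $1\le k\le n$. A static *strategy* of length $N$ is a sequence $(F_1,\dots,F_N)$ of subsets of $H_n$, called tests. Its result on a $k$-element set $T\subseteq H_n$ is the vector $(t(F_1,T),\dots,t(F_N,T))$, where $t$ is one of the functions

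$$t_1(F,T)=|F\cap T|,\qquad t_2(F,T)=\min\{1,|F\cap T|\}.$$

We call $T$ *identified* if no other $k$-set gives the same result. The *error probability* of the strategy is the proportion of $k$-sets that are not identified. Write $f(n,k,\varepsilon)$ and $g(n,k,\varepsilon)$ for the least length of a strategy with error probability at most $\varepsilon$, for $t_1$ and $t_2$ respectively. Logarithms are to base 2, and $O(1)$ denotes a quantity bounded in terms of $k$ and $\varepsilon$ only.

**Theorem 1.** *For fixed $k\ge1$ and $0<\varepsilon<1$,*

$$\frac{2k\log n}{1+\log \pi k}-O(1)\;\le\; f(n,k,\varepsilon)\;\le\;\frac{2k\log n}{\log \pi k}+O(1).$$

**Theorem 2.** *For fixed $k\ge1$ and $0<\varepsilon<1$,*

$$g(n,k,\varepsilon)=k\log n+O(1).$$

Dividing by $\log n$ and letting $n\to\infty$ gives the two theorems of Sebő (1985).

The difficulty lies in proving the lower estimate of Theorem 1 for *every* $\varepsilon<1$. The entropy method (Pippenger, 1977; D'yachkov, 2004) is quick when $\varepsilon=0$, but combined with Fano's inequality it loses a factor $1-\varepsilon$. Sebő, developing an idea of Moser, computes a hypergeometric variance, applies Markov's inequality and counts lattice points in a ball. For large $\varepsilon$ this needs a further argument, since the identified sets might all be atypical (see Section 4).

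In information theory a bound valid for all $\varepsilon<1$ is called a strong converse. For multiple-access channels, Dueck (1981) and Ahlswede (1982) proved such bounds by "wringing", that is, by conditioning repeatedly until the inputs are nearly independent. For the Gaussian channel, Han and Yagi (2026) use instead a spectral decomposition due to Tan.

Our argument is a form of wringing, and the closest earlier work is that of Kosut (2020). He restricts two inputs to a rectangle so as to obtain a power inequality of the kind appearing in (3) below. We get this inequality for all $k$ from a single maximization. Replacing an iteration by an extremal choice is a familiar device; compare Göös, Pitassi and Watson (2017). Our last step adapts the usual proof that an integer variable of variance $\sigma^2$ has entropy at most $\frac12\log 2\pi e(\sigma^2+\frac1{12})$ (Massey, 1988). The upper estimates use the random construction of Erdős and Rényi (1963), with the same distributions as in Sebő's paper.

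The contribution of this note is the short route through these ideas. The proofs of the two theorems need no iteration, entropy, tail estimate, lattice-point asymptotics or Stirling formula.

## 2. Proof of Theorem 1

We begin with the upper estimate. The following union bound will serve for Theorem 2 as well.

**Lemma 1.** *Let $0<\rho<1$ depend only on $k$. Suppose that a random set $F\subseteq H_n$ satisfies*

$$P\big(t(F,T)=t(F,T')\big)\le\rho^{|T\setminus T'|}$$

*for all $k$-sets $T\ne T'$. Then some strategy of length $\log n/\log(1/\rho)+O(1)$ has error probability at most $\varepsilon$.*

**Proof.** Take $N$ independent copies of $F$. For each $T$, at most $\binom kr n^r$ sets $T'$ have $|T\setminus T'|=r$. So the expected error probability is at most

$$\sum_{r=1}^k\binom kr n^r\rho^{rN}=(1+n\rho^N)^k-1 .$$

Choose the least $N$ with $n\rho^N\le(1+\varepsilon)^{1/k}-1$. ∎

Let $F$ be a uniformly random subset of $H_n$, and let $r=|T\setminus T'|$. Then $|F\cap T|-|F\cap T'|$ is a sum of $r$ independent differences of two fair bits, so its characteristic function at $2\pi\theta$ is $\cos^{2r}\pi\theta$. Hence it vanishes with probability

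$$\int_{-1/2}^{1/2}\cos^{2r}\pi\theta\,d\theta
\le\Big(\int_{-1/2}^{1/2}\cos^{2k}\pi\theta\,d\theta\Big)^{r/k}
\le\Big(\int_{\mathbb R}e^{-k\pi^2\theta^2}d\theta\Big)^{r/k}
=(\pi k)^{-r/(2k)} .$$

Here we used Jensen's inequality and the bound $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$. Lemma 1 with $\rho=(\pi k)^{-1/(2k)}$ gives the upper estimate.

**Proof of the lower estimate.** A *box* is a product $B_1\times\dots\times B_k$ of non-empty subsets of $H_n$. A uniform point of a box has independent coordinates. The next lemma says that every dense subset of $H_n^k$ has a large part on which this is nearly true.

**Lemma 2.** *Let $\delta>0$ and $0<\eta<1$, and let $G\subseteq H_n^k$ have at least $\delta n^k$ elements. Then there is a box $B$ such that*

$$|G\cap B|\ge\delta^{1/\eta}n^k \tag{1}$$

*and, for every box $C\subseteq B$,*

$$\frac{|G\cap C|}{|G\cap B|}\le\frac{|C|}{|B|}+\eta. \tag{2}$$

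**Proof.** Choose $B$ to maximize $|G\cap B|/|B|^{1-\eta}$. Comparison with the box $H_n^k$ gives

$$|G\cap B|^\eta\ge\frac{|G\cap B|}{|B|^{1-\eta}}\ge\delta n^{k\eta},$$

which is (1). Comparison with $C$ gives

$$\frac{|G\cap C|}{|G\cap B|}\le\Big(\frac{|C|}{|B|}\Big)^{1-\eta}. \tag{3}$$

This implies (2), because $q^{1-\eta}\le(1-\eta)q+\eta$ for $q\ge0$. ∎

Now let $(F_1,\dots,F_N)$ have error probability at most $\varepsilon$. For $x\in H_n^k$ put

$$y_i(x)=|\{j:x_j\in F_i\}|,\qquad y(x)=(y_1(x),\dots,y_N(x))\in\mathbb Z^N .$$

Let $G\subseteq H_n^k$ consist of the identified sets, each listed in increasing order. Then $y$ is injective on $G$, and $|G|\ge(1-\varepsilon)\binom nk\ge\delta n^k$ with $\delta=(1-\varepsilon)k^{-k}$. Take the box $B$ of Lemma 2 for $\eta=1/(30k^22^k)$. Let $X$ be uniform on $G\cap B$, and let $Z$ be uniform on $B$.

The variable $y_i(Z)$ is a sum of $k$ independent bits, so it has mean $\mu_i\in[0,k]$ and variance at most $k/4$. Splitting each $B_j$ into $B_j\cap F_i$ and $B_j\setminus F_i$ cuts $B$ into at most $2^k$ boxes. On each of them $(y_i-\mu_i)^2$ is constant and at most $k^2$. Therefore (2) gives

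$$E\,(y_i(X)-\mu_i)^2\le E\,(y_i(Z)-\mu_i)^2+2^kk^2\eta\le\frac k4+\frac1{30}. \tag{4}$$

Put $W=y(X)-\mu+U$, where $\mu=(\mu_1,\dots,\mu_N)$ and $U$ is uniform on $[-\frac12,\frac12)^N$ and independent of $X$. Since $y$ is injective on $G$, the vector $W$ is uniform on a union of $|G\cap B|$ disjoint unit cubes. By (4),

$$E\|W\|^2\le\Big(\frac k4+\frac1{30}+\frac1{12}\Big)N\le sN,\qquad\text{where } s=\frac{11k}{30}<\frac ke .$$

Jensen's inequality now yields

$$e^{-N/2}\le E\,e^{-\|W\|^2/(2s)}\le\frac1{|G\cap B|}\int_{\mathbb R^N}e^{-\|w\|^2/(2s)}\,dw=\frac{(2\pi s)^{N/2}}{|G\cap B|}.$$

Together with (1), this gives

$$\delta^{1/\eta}n^k\le(2\pi es)^{N/2}\le(2\pi k)^{N/2}. \tag{5}$$

As $\delta$ and $\eta$ do not depend on $n$, taking logarithms completes the proof of Theorem 1. ∎

## 3. Proof of Theorem 2

Form $F$ by leaving out each element of $H_n$ independently with probability $\rho=2^{-1/k}$. The values $t_2(F,T)$ and $t_2(F,T')$ differ exactly when $F$ misses one of the two sets and meets the other. If $|T\setminus T'|=r$, this has probability $2\rho^k(1-\rho^r)=1-\rho^r$. So Lemma 1 gives $g(n,k,\varepsilon)\le k\log n+O(1)$.

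Conversely, the identified sets have distinct results in $\{0,1\}^N$. Hence $2^N\ge(1-\varepsilon)(n/k)^k$ for every strategy with error probability at most $\varepsilon$. ∎

## 4. Comments

*The role of Lemma 2.* In Sebő's argument, Markov's inequality places the results of a proportion $1-1/K$ of all $k$-sets in a ball, and the constant of Theorem 1 requires $K\le4/e$. His inequality (5) then uses $1-1/K$ as a proportion of the *distinct results*, which Markov's inequality does not supply. What follows directly is that a proportion $1-1/K-\varepsilon$ of the sets are identified and have their results in the ball. This is useful only for $\varepsilon<1-e/4$. Lemma 2 avoids the problem by bounding the second moment on identified sets only.

*The rate of failure.* Let $p$ be the proportion of sets identified by a strategy with counting tests. The first inequality in (5), with $\delta=pk^{-k}$, reads

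$$p\le k^k\big((2\pi es)^{N/2}n^{-k}\big)^{\eta}.$$

Since $es<k$, every such strategy of length at most $2k\log n/(1+\log\pi k)$ has $p\le k^kn^{-c}$, where $c>0$ depends only on $k$. Our $\eta$ is exponentially small in $k$, so $c$ is small and the remainder in the lower estimate is large. We have not tried to optimize either.

*The best constant.* Let $h_k$ be the entropy of the binomial distribution with parameters $k$ and $\frac12$. In the theory of screening experiments, $k/h_k$ is known as the sharp coefficient of $\log n$ for counting tests with small error probability (see Malyutov, 1978, 2013). Lemma 2 also gives this lower bound for every fixed $\varepsilon<1$, if one quotes the theorem of Shepp and Olkin (1981) that a sum of $k$ independent bits has entropy at most $h_k$.

Indeed, take any $0<\eta<1$ in Section 2. By (2), the laws of $y_i(X)$ and $y_i(Z)$ on $\{0,\dots,k\}$ are within $2^k\eta$ in total variation. By uniform continuity, their entropies differ by at most some $\omega_k(\eta)$ that tends to $0$ with $\eta$. The entropy of $y(X)$ is $\log|G\cap B|$, so subadditivity gives $\log|G\cap B|\le N(h_k+\omega_k(\eta))$. Using (1), and letting first $n\to\infty$ and then $\eta\to0$, we obtain

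$$\liminf_{n\to\infty}\frac{f(n,k,\varepsilon)}{\log n}\ge\frac k{h_k}.$$
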